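# Two Biological Delays Can Sustain Almost Full Cooperation without Mutation: Threshold and Ceiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much cooperation delay alone can maintain in the one-shot Prisoner's Dilemma with payoffs $c>a>d>b\ge0$ (temptation, reward, punishment, sucker's payoff). We use the biologically delayed replicator-mutator equation of Mittal, Mukhopadhyay and Chakraborty with mutation switched off, so there is no interior fixed point. Cooperation dies out if the two delays are equal, if one vanishes, or if $a\le 2d$. Conversely, for every $a>2d$ there are $b$, $c$ and long unequal delays for which cooperation persists, in large oscillations, from an open set of initial histories. For every fixed $c/a>1$ we construct games with arbitrarily small $d/a$, and delays, for which the long-run share of defectors on such an open set is at most $[\ln(c/a)+\tfrac12]/\ln(a/d)$. No delays can bring that share below $[\ln(c/a)-o(1)]/\ln(a/d)$ in a population containing both types. The construction also yields a periodic orbit, whose stability we leave open.

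**Keywords:** Evolutionary Game Theory, Replicator Dynamics, Delay Differential Equation, Dominated Strategy, Travelling Front

## I. Introduction

A defector in the Prisoner's Dilemma (PD) earns more than a cooperator whatever the opponent does. Explanations of cooperation therefore usually add something to the game, such as repeated encounters [1]. Without such additions the replicator equation [2] eliminates cooperation, as it eliminates every strictly dominated strategy [3]. Dominated strategies can survive under other dynamics, notably those that give an advantage to rare or to frequent types [4, 5].

Time lags change the dynamics and leave the game alone. Outdated information can destabilize a mixed equilibrium [6] and produce a limit cycle through a Hopf bifurcation [7]. A lag between an interaction and the resulting births is called a biological delay [6]. Miękisz and Bodnar [8] let this lag depend on the strategy in a growing population (see also [9]). In their model the delays move the fixed points, and full cooperation can become stable in the PD when the defectors are the slower type.

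Mittal, Mukhopadhyay and Chakraborty [10] introduced a replicator-mutator equation with biological delays $(\tau_1,\tau_2)$ for cooperators and defectors, in which the fixed points do not depend on the delays. They analysed the patterns $(\tau,\tau)$, $(0,\tau)$ and $(\tau,0)$, and found a limit cycle in their PD only under strong mutation. They set the mutation-free PD aside because it has no interior fixed point to bifurcate from.

We show that for general delays the required mutation is zero, and that the resulting cooperation can be almost complete. For the three patterns of [10], cooperation does die out in every PD with non-negative payoffs (Theorem 1). For unrestricted delays, a given reward $a$ and punishment $d$ are compatible with lasting cooperation exactly when $a>2d$ (Theorem 3). In suitable games, the share of defectors can be made of order $1/\ln(a/d)$ at any fixed $c/a$ (Theorem 4), and this order is optimal (Theorem 2).

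The mechanism is that cooperators cluster in time. Assortment in time was studied in a different, spatial model in [11]. Our proof uses the familiar view of a long delay as a spatial variable [12] and the transition-layer equation of singularly perturbed delay equations [13]. The tools are the front existence theorem of Fang and Zhao [14], barriers in the style of Fife and McLeod [15], and a contraction estimate adapted from Hairer and Mattingly [16].

Section II presents the model and the two obstructions. Section III contains the construction, and Sec. IV concludes. The appendices establish the properties of fronts that we use.

## II. Delayed Replicator Equation

Let $x$ be the fraction of cooperators. The fitnesses of cooperators and defectors are
$$f_1(x)=ax+b(1-x),\qquad f_2(x)=cx+d(1-x),\qquad c>a>d>b\ge0 .$$
Write $x_\tau=x(t-\tau)$. Without mutation, the biological-delay equation of [10] is
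$$\dot x=(1-x)\,g(x_{\tau_1})-x\,h(x_{\tau_2}),\qquad g(x)=xf_1(x),\quad h(x)=(1-x)f_2(x). \tag{1}$$
It describes a population of constant size in which an offspring of type $i$ arrives a time $\tau_i$ after its parent played, and replaces a random individual.

A *history* is a continuous function $[-\max_i\tau_i,0]\to(0,1)$, and histories carry the uniform topology. Solutions remain in $(0,1)$. Put $\bar x(t)=t^{-1}\int_0^tx$. The *sustainable cooperation* $C$ of a game is the supremum of all $\rho$ such that, for some pair of delays, $\liminf_{t\to\infty}\bar x(t)\ge\rho$ for every history in a non-empty open set.

We also need
$$p(x)=(1-x)f_1(x)=b+(a-2b)x-(a-b)x^2 .$$
On $[0,1)$ the function $g$ increases, $h$ is concave with $h(0)=d$, and $p<h$. If $a\le2b$, then $p\le b$. If $a>2b$, then $p$ has its maximum $\hat\gamma=a^2/[4(a-b)]$ at the point $\hat x$ where $f_1(\hat x)=a/2$.

**Theorem 1.** *Suppose that $\tau_1=\tau_2$, or $\tau_1\tau_2=0$, or $a<2d+2\sqrt{d(d-b)}$. Then $x(t)\to0$ for every history.*

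*Proof.* Suppose that $x(t)=z\in(0,1)$ and both delayed values lie in $[0,z]$. There are three cases in which this forces $\dot x<0$.

- If $\tau_1=\tau_2$ and $u=x_{\tau_1}$, then $(1-z)u\le z(1-u)$. Hence $\dot x\le z(1-u)[f_1(u)-f_2(u)]<0$.
- If $\tau_2=0$, then $\dot x\le z[p(z)-h(z)]<0$.
- The payoff condition gives $p<d$ on $[0,1]$. Indeed, for $a>2b$ it implies $(a-2d)^2<4d(d-b)$, which says $\hat\gamma<d$. By concavity of $h$, we get $\dot x\le z[p(z)-\min\{d,h(z)\}]<0$.

In these cases $x$ never exceeds the maximum of its history, so $z=\limsup x<1$. If $z>0$, compactness bounds $\dot x$ above by a negative constant at all late times at which $x$ is near $z$. This contradicts the definition of $z$.

Finally let $\tau_1=0$. The function $E=\ln x-\int_{t-\tau_2}^th(x)$ satisfies $\dot E=-(1-x)[f_2(x)-f_1(x)]<0$. If $E$ were bounded below, the Lipschitz function $1-x$ would be integrable. Then $x\to1$ and $E\to0$, contrary to $E(0)<0$. So $E\to-\infty$, and hence $x\to0$. ∎

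The payoff condition covers every PD with $a\le 2d$, and also the classical matrix $(a,b,c,d)=(3,0,5,1)$. The second obstruction applies to all payoffs.

**Theorem 2.** *For all delays and every history,*
$$\liminf_{t\to\infty}\,[1-\bar x(t)]\ \ge\ \frac{\ln(c/a)}{\ln(c/d)+c/a-1}. \tag{2}$$

*Proof.* Put $y=1-x$ and $Z=f_2(x_{\tau_2})\,y_{\tau_2}/y$. Equation (1) reads $\dot y/y=Z-g(x_{\tau_1})-h(x_{\tau_2})$. Since $Z\ge a+a\ln(Z/a)$,
$$\frac{d}{dt}\Big[\ln y+a\int_{t-\tau_2}^t\ln y\Big]\ \ge\ a+a\ln\frac{f_2(x_{\tau_2})}{a}-g(x_{\tau_1})-h(x_{\tau_2}).$$
The bracket is negative, so the time average of the right side has non-positive upper limit. Each term on the right is bounded, so we may drop its delay when averaging.

Now $\ln f_2(x)\ge\ln c-y\ln(c/d)$ by concavity, and $g(x)+h(x)\le a+(c-a)y$. Thus the average of $a\ln(c/a)-[a\ln(c/d)+c-a]\,y$ has non-positive upper limit, which is (2). ∎

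## III. Two Long and Unequal Delays

From now on, except in the necessity parts of Theorem 3, we assume $a>2b>0$.

### A. Two Types of Front: Rising and Falling

Freeze the defectors' birth rate at a constant *level* $\gamma$, and write
$$H(x,u,\gamma)=(1-x)g(u)-\gamma x,\qquad\text{so that}\qquad H(z,z,\gamma)=z[p(z)-\gamma].$$
The function $H$ increases with $u$ and decreases with $\gamma$. For $\gamma\in(b,\hat\gamma)$, the function $H(z,z,\gamma)$ has three zeros $0<m(\gamma)<M(\gamma)<1$, with $M>\hat x$. Its derivative is negative at $0$ and $M$, and positive at $m$.

A profile $u$ produces, a time $\tau_1$ later, the bounded solution of $X'=H(X,u,\gamma)$. This solution is
$$Q[u](\theta)=1-\gamma\int_{-\infty}^\theta\exp\Big(-\int_\sigma^\theta[g(u)+\gamma]\Big)d\sigma . \tag{3}$$
A *front with drift $v$* is a monotone profile $\Phi$ connecting $0$ and $M$ such that $Q[\Phi]=\Phi(\cdot-v)$. Equivalently,
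$$\Phi'(\theta)=H\big(\Phi(\theta),\Phi(\theta+v),\gamma\big). \tag{4}$$

**Lemma 1** (Appendices A–C).

(a) *For $\gamma\in(b,\hat\gamma)$ there is a rising front with positive derivative and drift $v_r(\gamma)>0$. There is also a falling front with negative derivative and drift $v_f(\gamma)>0$.*

(b) *The drifts are unique and continuous in $(a,b,\gamma)$. As $\gamma$ grows, $v_r$ strictly increases and $v_f$ strictly decreases.*

(c) *Fix $a>2b_0\ge0$. If $0<b<\gamma$ and both are close enough to $b_0$, then $v_r(\gamma)<v_f(\gamma)$.*

The inequality $v_r<v_f$ means that a long pulse of cooperators widens each time it returns. We define $v_r(\hat\gamma)$ as the left limit, and set $v_r(\gamma)=\infty$ for $\gamma>\hat\gamma$.

Fix an interval $\mathcal V=[v_-,v_+]\subset(0,\infty)$. A *step from $z$ to $z'$* is a Lipschitz function $w:\mathbb R\to[0,1]$ that equals $z$ on a left half-line and $z'$ on a right half-line. It is a *lower step at level $\gamma$* if, for some tolerance $\eta>0$,
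$$w'\le H\big(w,w(\cdot+v),\tilde\gamma\big)\quad\text{a.e., for all } v\in\mathcal V \text{ and } |\tilde\gamma-\gamma|\le\eta. \tag{5}$$
An *upper step* satisfies the reverse inequality, and then satisfies it at all higher levels too. Steps of the same kind with matching end values can be concatenated, provided that a constant stretch of length $v_+$ separates them.

**Lemma 2** (Appendix B). *In (a) and (b), let $\gamma\in(b,\hat\gamma)$.*

(a) *Any two values in $(m,M)$ are joined by a monotone lower step. Any two values in $(0,m)$, or any two in $(M,1]$, are joined by a monotone upper step.*

(b) *Let $z\in(m,M)$. There is a lower step from $0$ to $z$ if $v_r(\gamma)<v_-$, and one from $z$ to $0$ if $v_f(\gamma)>v_+$. Both stay below $M$.*

(c) *If $\gamma>b$, $\gamma\ne\hat\gamma$ and $v_r(\gamma)>v_+$, there is a positive upper step from any sufficiently small $z>0$ to $1$.*

### B. Linear Stability Analysis

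One falling front will set the phase of the whole oscillation. The next lemma says that it keeps its shape under small errors, after a small shift.

**Lemma 3.** *Let $U$ be the falling front at level $\gamma$, and let $v=v_f(\gamma)$ lie in the interior of $\mathcal V$. For every sufficiently small $\delta>0$ there are $\ell\ge v_+$, $\eta>0$ and a continuous function $r>0$ for which the set*
$$\mathcal K=\{u\in C([-\ell,\ell],[0,1]):\ |u-U|\le r\}$$
*has the following properties.*

(i) *Each $u\in\mathcal K$ satisfies $|u-M|\le\delta$ on $[-\ell,v_+-\ell]$, and $u(\ell)\le\delta$.*

(ii) *There is a continuous map $\nu:\mathcal K\to\mathcal V$ for which the following holds. Extend $u\in\mathcal K$ piecewise continuously, with $|u-M|\le\delta$ on $[-2\ell,-\ell]$ and $0\le u\le\delta$ on $[\ell,2\ell]$. Let $X:[-2\ell,\ell]\to[0,1]$ solve $X'=H(X,u(\cdot+\nu(u)),\Gamma)$, where $|\Gamma(\theta)-\gamma|\le\eta$. Then $X|_{[-\ell,\ell]}\in\mathcal K$.*

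*Proof.* The linearization of $u\mapsto Q[u(\cdot+v)]$ at $U$ is the positive operator
$$(Lw)(\theta)=\int_{-\infty}^\theta e^{-\int_\sigma^\theta\alpha}\,\beta(\sigma)\,w(\sigma+v)\,d\sigma, \tag{6}$$
where $\alpha=g(U(\cdot+v))+\gamma$ and $\beta=(1-U)\,g'(U(\cdot+v))$.

The function $\psi=-U'>0$ vanishes at $\pm\infty$, and differentiating (4) gives $L\psi=\psi$. At $\pm\infty$ the function $L1$ tends to the limits of $\beta/\alpha$. These are below $1$ because $H(z,z,\gamma)$ has negative slope at $0$ and $M$. Hence
$$L1\le\varrho+K\psi\quad\text{for some }\varrho\in(0,1),\ K>0 .$$
Choose $R$ such that $4K\psi\le(1-\varrho)/2$ for $|\theta|\ge R$, and let $I=[-R-1,-R]$. For $\kappa>0$ define
$$\omega=\psi+\kappa,\qquad \pi(w)=2\kappa K\,\frac{\int_Iw}{\int_I\omega},\qquad Aw=Lw-\pi(w)\psi .$$
The kernel of $L$ has a positive lower bound on $[-R,R]\times I$. We can therefore fix $\kappa$ so small that $A$ has a non-negative kernel for $|\theta|\le R$.

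Let $|w|\le\omega$. For $|\theta|\le R$,
$$|Aw|\le A\omega\le(1-\kappa K)\psi+\kappa\varrho .$$
For $|\theta|\ge R$,
$$|Aw|\le L\omega+2\kappa K\psi\le(1-\kappa K)\psi+\kappa(\varrho+4K\psi).$$
Thus $|Aw|\le\lambda\omega$ everywhere, with $\lambda=\max\{1-\kappa K,(1+\varrho)/2\}<1$.

Fix $\lambda<\lambda_1<\lambda_2<1$, and put $\zeta=\delta/(\lambda_2\kappa)$ and $r=\lambda_1\zeta\omega$. Let $U_\infty(\theta)$ equal $M$ for $\theta<0$ and $0$ for $\theta>0$. For all large $\ell>R+1+v_+$,
$$|U-U_\infty|+r\le\delta\quad\text{and}\quad|U-U_\infty|+\delta\le\zeta\omega\qquad\text{when }|\theta|\ge\ell-v_+ .$$
The first inequality gives (i). The second shows that, in (ii), the function $w=(u-U)\mathbf 1_{[-2\ell,2\ell]}$ obeys $|w|\le\zeta\omega$. Set $\nu(u)=v+\pi(w)$, which lies in $\mathcal V$ for small $\zeta$.

Since $\alpha\ge\gamma$, we have $Q[(U+w)(\cdot+v)]=U+Lw+O(\zeta^2)$, uniformly in $\theta$ and $\ell$. Translate this by $\pi(w)=O(\zeta)$. As $U''$ is bounded and $(Lw)'=O(\zeta)$, we obtain
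$$Q[(U+w)(\cdot+\nu(u))]=U+Aw+O(\zeta^2).$$
On $[-2\ell,\ell]$, the difference $D$ between $X$ and this function solves $D'=-[g(u(\cdot+\nu(u)))+\gamma]D-(\Gamma-\gamma)X$. Therefore, on $[-\ell,\ell]$,
$$|X-U|\le\lambda\zeta\omega+O(\zeta^2)+e^{-\gamma\ell}+\eta/\gamma .$$
Because $\omega\ge\kappa$, this is at most $r$ if $\zeta$ is small and then $\ell$ is large and $\eta$ is small. ∎

### C. Sustained Oscillation

Divide time into blocks of length $\tau_2$. A block almost free of cooperators imposes the level $d$ on the next block, where $x$ can rest at $M(d)$. That block imposes a higher level on the one after it, and so on. Accordingly we define, for as long as $\gamma_k<\hat\gamma$,
$$M_0=0,\qquad \gamma_{k}=h(M_{k-1}),\qquad M_k=M(\gamma_k). \tag{7}$$
Since $h>p$, we have $d=\gamma_1<\gamma_2<\cdots$ and $M_1>M_2>\cdots$. The staircase ends when the level is high enough to push the rising front back, which recreates the block without cooperators.

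**Proposition.** *Suppose that, for some $N\ge1$,*
$$\gamma_N<\hat\gamma\qquad\text{and}\qquad v_r(\gamma_N)<v_f(\gamma_N)<v_r(\gamma_{N+1}). \tag{8}$$
*For every $\varepsilon>0$ there is $s_0$ with the following property. If $\tau_2=s\ge s_0$ and $\tau_1=(N+\vartheta)s$ with $\frac13\le\vartheta\le\frac23$, then all histories in a non-empty open set satisfy*
$$\limsup_{t\to\infty}|\bar x(t)-\bar M|\le\varepsilon,\qquad \bar M=\frac{M_1+\dots+M_{N-1}+\vartheta M_N}{N+\vartheta}. \tag{9}$$
*Some non-constant periodic solution also satisfies (9).*

By Lemma 1(b), condition (8) is open in $(a,b,c,d)$.

*Proof.* **Constants.** Let $U$ be the falling front at level $\gamma_N$, with drift $v$. Choose $\gamma'<\gamma_{N+1}$, $\gamma'\ne\hat\gamma$, such that $v<v_r(\gamma')$. By Lemma 1(b), there is an interval $\mathcal V$ around $v$ with
$$v_r(\gamma_k)<v_-\ \ (k\le N),\qquad v_+<v_f(\gamma_k)\ \ (k<N),\qquad v_+<v_r(\gamma').$$
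Apply Lemma 3 with $\delta<\min\{\varepsilon/2,m(d)\}$ so small that $[M_N-\delta,M_N+\delta]$ lies in $(m(\gamma_N),1)$ and $h>\gamma'$ on that interval. This provides $\ell,\eta,\mathcal K,\nu$.

Put $\delta_N=\delta$, and for $k=N,\dots,1$ in turn do the following.

1. By Lemma 2, choose at level $\gamma_k$ a lower step from $0$ to $M_k-\delta_k$ and an upper step from $1$ to $M_k+\delta_k$. If $k<N$, also choose steps of the same kinds leading back to $0$ and $1$.
2. Let $\eta_k\le\eta$ be a common tolerance of these steps.
3. Choose a small $\delta_{k-1}\le\delta$ such that $|z-M_{k-1}|\le\delta_{k-1}$ implies $|h(z)-\gamma_k|\le\eta_k$.

Finally choose a monotone upper step from $\delta$ to $\delta_0$ at level $d$, and an upper step from $\delta_0$ to $1$ at level $\gamma'$. None of these choices depends on $s$.

**Barriers.** We assemble translates of these steps into Lipschitz functions $\underline w<\overline w$ on $[\ell,\infty)$. Take $\ell<R_0<\dots<R_N$, independent of $s$ and far enough apart to accommodate the steps. Let $s\ge20R_N$. *Block $k$* is $[ks,(k+1)s]$, and its *core* is $[ks+R_k,(k+1)s-R_k]$.

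- On $[\ell,s]$ set $\underline w=0$. The function $\overline w$ descends from $\delta$ to $\delta_0$ within $[\ell,R_0]$, and passes from $\delta_0$ to $1$ within $[s-R_0+v_+,\,s-\ell]$. Elsewhere on $[\ell,s]$ it is locally constant.
- In block $k$, $1\le k<N$, the pair $(\underline w,\overline w)$ equals $(0,1)$ within $R_{k-1}$ of either end, and equals $(M_k-\delta_k,M_k+\delta_k)$ on the core. The chosen steps make the transitions.
- Block $N$ begins in the same way. From $Ns+R_N$ onwards the barriers keep the values $M_N\mp\delta$.

**The trapping property.** Let $T=\tau_1+v'$ with $v'\in\mathcal V$. Call a function $x:[\ell-T,\ell]\to[0,M_1]$ *prepared* if it is continuous except possibly for a jump at $-\ell$, if $x|_{[-\ell,\ell]}\in\mathcal K$, and if
$$\underline w(t+T)\le x(t)\le\overline w(t+T)\qquad(\ell-T\le t<-\ell). \tag{10}$$
Continue a prepared $x$ by (1) for $t\ge\ell$, and put $T'=\tau_1+\nu(x|_{[-\ell,\ell]})$. We claim that
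$$\underline w\le x\le\overline w\quad\text{on } J=[\ell,\ \tau_1+v_+-\ell], \tag{11}$$
and that $x(T'+\cdot)$ is prepared, with $T'$ in place of $T$.

Write $\Gamma(t)=h(x(t-s))$. Since $h$ is concave, $h(0)=d$ and $h(M_1)>d$, we have $h\ge d$ on $[0,M_1]$. Together with $H(M_1,M_1,d)=0$, this shows that $0\le x\le M_1$ and $\Gamma\ge d$ for all $t\ge\ell$.

By Lemma 3(i), inequality (11) holds at $t=\ell$, and (10) extends to $t\le v_+-\ell$. Hence
$$\underline w(t+v')\le x(t-\tau_1)\le\overline w(t+v')\qquad(t\in J).$$
By comparison for the scalar equation $\dot x=H(x,x_{\tau_1},\Gamma)$, inequality (11) holds for as long as
$$\underline w'\le H(\underline w,\underline w(\cdot+v'),\Gamma),\qquad \overline w'\ge H(\overline w,\overline w(\cdot+v'),\Gamma)\qquad\text{a.e.} \tag{12}$$
The first inequality is automatic where $\underline w=0$, and the second where $\overline w=1$. We check the remaining times block by block. At those times the shift by $v'\le\ell$ does not leave the block.

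On $[\ell,s-R_0]$, inequality (12) needs only $\Gamma\ge d$. On $[s-R_0,s-\ell]$, inequality (10) puts $x(t-s)$ within $\delta$ of $M_N$, so $\Gamma\ge\gamma'$ as required. Thus (11) holds in block $0$.

Suppose that (11) holds through block $k-1$, where $k\le N$. Let $t\in J$ lie in block $k$, at distance at least $R_{k-1}$ from its ends. Then $t-s$ lies in the core of block $k-1$. Hence $|\Gamma(t)-\gamma_k|\le\eta_k$, and (12) follows from (5). For $k=N$, the interval $J$ stops before $(N+1)s-R_{N-1}$. This proves (11).

By (10) and (11), $|x-M_N|\le\delta$ on $[-2\ell,-\ell]$ and $x\le\delta$ on $[\ell,2\ell]$. For $\theta\in[-2\ell,\ell]$, the time $T'+\theta-s$ lies in the core of block $N-1$, so $|\Gamma(T'+\theta)-\gamma_N|\le\eta$. Lemma 3(ii), with $u=x$ and $X=x(T'+\cdot)$, completes the proof of the claim.

**The open set.** We have $\underline w<\min\{\overline w,M_1\}$ and $0<U<M_1$. Also $U(-\ell)$ lies strictly between $M_N-\delta$ and $M_N+\delta$. So there is a continuous prepared function, equal to $U$ on $[-\ell,\ell]$, that satisfies all the defining inequalities strictly. Every history close to its restriction to $[\ell-\tau_1,\ell]$ extends backwards to a prepared function.

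For these histories the claim can be iterated forever. In each round, (11) puts $x$ within $\delta$ of $M_k$ in block $k$, apart from a set of times whose measure is bounded independently of $s$. The average over a round therefore differs from $\bar M$ by at most $\delta+O(1/s)$. This gives (9) for large $s$.

**The periodic solution.** Consider the triples $(v',Y,Z)\in\mathcal V\times C(J)\times\mathcal K$ with $\underline w\le Y\le\min\{\overline w,M_1\}$ and $Z\le M_1$. They form a non-empty, closed, bounded, convex set. A triple defines a prepared function, equal to $Y(t+T)$ for $t<-\ell$ and to $Z$ afterwards. By the claim,
$$(v',Y,Z)\longmapsto\big(\nu(Z),\ x|_J,\ x(T'+\cdot)|_{[-\ell,\ell]}\big)$$
maps this set into itself. The map is continuous, because the prepared function varies continuously in $L^1$ and so does its value at $\ell$. It is compact, because solutions are uniformly Lipschitz. Schauder's theorem gives a fixed point, which is a $T$-periodic solution obeying (11). ∎

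### D. Threshold and Level of Cooperation

It remains to find games that satisfy (8). Let
$$\gamma^*=\sup\{\gamma\in(b,\hat\gamma):v_r(\gamma)<v_f(\gamma)\}.$$
By Lemma 1, this set is non-empty and $v_r<v_f$ throughout $(b,\gamma^*)$. Moreover, for each $\gamma'>\gamma^*$,
$$v_r(\gamma)<v_f(\gamma)<v_r(\gamma')\quad\text{for all }\gamma<\gamma^*\text{ close enough to }\gamma^*. \tag{13}$$
This is immediate if $\gamma'>\hat\gamma$. Otherwise $\gamma^*<\hat\gamma$, and (13) follows by continuity from $v_f(\gamma^*)=v_r(\gamma^*)<v_r(\gamma')$.

**Theorem 3.** (i) *Given $a>d>0$, some PD with these two payoffs has $C>0$ if and only if $a>2d$.*

(ii) *Given $c>a>b>0$, some PD with these three payoffs has $C>0$ if and only if $a>2b$.*

*Proof.* Both conditions are necessary by Theorem 1.

For (i), apply Lemma 1(c) with $b_0=d$. For $b$ slightly below $d$ it gives $d<\hat\gamma$ and $v_r(d)<v_f(d)$. The number $M_1\in(0,1)$ does not depend on $c$, so $\gamma_2=h(M_1)>\hat\gamma$ for large $c$. Then (8) holds with $N=1$.

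For (ii), let $d$ increase to $\gamma^*$, noting that $\gamma^*\le\hat\gamma<a/2$. The difference
$$\gamma_2-d=h(M_1)-p(M_1)\ge(c-a)M_1(1-M_1)$$
stays bounded away from zero. So (13) gives (8) with $N=1$. ∎

Long staircases bring the cooperators close to the ceiling of Theorem 2.

**Theorem 4.** *Fix $c>a>0$. For every sufficiently small $b>0$ there is a non-empty open interval of values $d$, contained in $(cb/a,\ c^2b/a^2)$, on which (8) holds for some $N$ and*
$$\frac{\ln(c/a)}{\ln(c/d)+c/a-1}\ \le\ 1-C\ <\ \frac{\ln(c/a)+\frac12}{\ln(a/d)} . \tag{14}$$

*Proof.* The left inequality is Theorem 2. For the right one, rescale time so that $a=1$. By Lemma 1(c) with $b_0=0$, there is $\gamma_0\in(0,\frac14)$ such that $\gamma^*\ge\gamma_0$ for all small $b$.

We first choose a target level $\gamma$. If $\gamma^*>\hat\gamma/c$, take $\gamma$ slightly above $\hat\gamma/c$. Otherwise take $\gamma$ slightly below $\gamma^*$, and use (13) with $\gamma'=\sqrt c\,\gamma^*$. In both cases
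$$v_r(\gamma)<v_f(\gamma)<v_r(c\gamma),\qquad \gamma_0\le c\gamma\le\hat\gamma+b . \tag{15}$$

Next we tune $d$. The recursion (7) can be written as $\gamma_{k+1}=\gamma_kf_2(M_k)/f_1(M_k)$. Extend it continuously in this form by setting $M=\hat x$ at levels above $\hat\gamma$. We have $f_2-cf_1=(d-cb)(1-x)$. Hence $\gamma_{k+1}\ge c\gamma_k$ for $d\ge cb$, with equality at $d=cb$.

Define $N$ by $bc^N\le\gamma<bc^{N+1}$. Then $\gamma_N\le\gamma$ at $d=cb$, and $\gamma_N>\gamma$ at $d=c^2b$. So $\gamma_N=\gamma$ for some $d\in[cb,c^2b)$. For this $d$ we have $\gamma_{N+1}\ge c\gamma$, and (15) gives (8).

It remains to estimate $\bar M$ as $b\to0$. From $dc^N>\gamma\ge\gamma_0/c$ we get $N\ge(1-o(1))\ln(1/d)/\ln c$. Since $f_1(M_k)\ge\frac12$ and $\hat\gamma\to\frac14$,
$$\sum_{k=1}^N(1-M_k)=\sum_{k=1}^N\frac{\gamma_k}{f_1(M_k)}\le\frac{2c\gamma}{c-1}\le\frac{1+o(1)}{2(c-1)} .$$
Consequently
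$$(1-\bar M)\ln\frac1d\ \le\ \frac{1+\sum_{k=1}^N(1-M_k)}{N}\,\ln\frac1d\ \le\ \ln c+\frac{\ln c}{2(c-1)}+o(1).$$
For small $b$ this is less than $\ln c+\frac12$, because $\ln c<c-1$. Both this strict inequality and (8) persist when $d$ is increased slightly. The Proposition gives $C\ge\bar M$, which proves (14). ∎

## IV. Discussion and Conclusion

Three features of these results deserve emphasis. First, the need for mutation reported in [10] is real for the delay patterns examined there, and it extends to every PD with non-negative payoffs. It disappears when the two delays vary independently. A local analysis cannot detect this, since the only fixed points are $0$ and $1$, and for all delays the first is stable and the second unstable.

Second, the mechanism differs from that of [8]. Here the cooperators have the longer delay, and no fixed point moves. Their offspring arrive about one period later, among other cooperators. The defectors' offspring arrive one block later and multiply by roughly $c/a$ per block, until they reach a block with nobody to exploit. Only about one block in $\ln(a/d)/\ln(c/a)$ is lost to defection, and Theorem 2 shows that no other pattern improves on this order.

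Third, the advantage of defection need not be small. In the games of Theorem 4, a defector earns at least $c/a$ times as much as a cooperator in every population state, and this factor is arbitrary. For instance, defectors may always earn a thousand times more while cooperators make up over 99% of the population on average. If instead $c<2a$ and $b$ is small, the customary extra condition $2a>b+c$ holds.

The results have limits. They concern the maintenance of cooperation, and rare cooperators cannot invade. We have shown that an open set of solutions keeps oscillating and that a periodic solution exists, but not that the periodic solution attracts the others. The delay threshold $s_0$ is not explicit, and Theorem 4 covers windows of $d$, not every small $d$. The exact set of games with $C>0$ remains to be found, as does the best constant in place of $\frac12$ in (14).

## Appendix A: Existence of Fronts

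We use the following scalar case of Theorem 3.1 in the arXiv version of [14].

*Let $Q$ map $C(\mathbb R,[0,M])$ into itself. Suppose that $Q$ commutes with translations, preserves order, and is continuous and compact for locally uniform convergence. Suppose that it fixes the constants $0<m<M$, lowers the constants in $(0,m)$, and raises those in $(m,M)$. Suppose finally that there is a non-empty open interval $\mathcal J$ such that, for all $v\in\mathcal J$ and all monotone $u\not\equiv m$,*
$$Q^n[u](nv)\to M\ \text{ if }u\ge m,\qquad Q^n[u](nv)\to0\ \text{ if }u\le m. \tag{A1}$$
*Then $Q$ has a non-decreasing travelling wave from $0$ to $M$.*

Condition (A1) implies the counter-propagation hypothesis of [14], since it bounds the sum of the two spreading speeds defined there from below by the length of $\mathcal J$. The assumptions are invariant under reflection, so they also give a non-increasing wave.

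For the operator (3), all assumptions except (A1) follow from the formula and the uniform Lipschitz bound on $Q[u]$. To verify (A1), put $\alpha=g(m)+\gamma$ and $\beta=(1-m)g'(m)>\alpha$. Define
$$z_\varepsilon(\theta)=\tfrac12+\cos\varepsilon\theta\ \text{ for }|\varepsilon\theta|\le2\pi/3,\qquad z_\varepsilon=0\ \text{ elsewhere}. \tag{A2}$$
Just outside the support the cosine formula is negative, so the cut-off only increases $z_\varepsilon(\theta+v)$. For $v=1/\beta$ and small $\varepsilon$, Taylor's formula gives, on the closed support,
$$\beta z_\varepsilon(\cdot+v)-\alpha z_\varepsilon-z_\varepsilon'\ \ge\ (\beta-\alpha)z_\varepsilon+\frac{\varepsilon^2}{2\beta}\Big(\frac12-z_\varepsilon\Big)-O(\varepsilon^3)\ \ge\ \frac{\varepsilon^2}{8\beta}.$$
Fix such an $\varepsilon$. A uniform positive lower bound persists for $v$ in an open interval $\mathcal J\ni1/\beta$. So for all small $\rho>0$ and all $v\in\mathcal J$, the function $w=m+\rho z_\varepsilon$ satisfies $w'\le H(w,w(\cdot+v),\gamma)$ almost everywhere.

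For any Lipschitz $w:\mathbb R\to[0,1]$ we have the implication
$$w'\le H(w,w(\cdot+v),\gamma)\quad\Longrightarrow\quad Q^n[w]\ge w(\cdot-nv)\ \text{ for all }n, \tag{A3}$$
and likewise with both inequalities reversed. Indeed, $D=Q[w(\cdot+v)]-w$ is bounded and satisfies $D'\ge-[g(w(\cdot+v))+\gamma]D$, so $D\ge0$. Iteration gives (A3).

Applying (A3) for every $v\in\mathcal J$ gives $Q^n[w]\ge m+\rho$ on the whole interval $n\mathcal J$. A monotone $u\ge m$ with $u\not\equiv m$ lies above a translate of $w$ when $\rho$ is small. Hence, for fixed $j$ and $v\in\mathcal J$, we have $Q^{n-j}[u](\cdot+nv)\ge m+\rho$ on any given bounded set once $n$ is large. By continuity and order preservation,
$$\liminf_{n\to\infty}Q^n[u](nv)\ge Q^j[m+\rho].$$
The right side tends to $M$ as $j\to\infty$. The same argument with $m-\rho z_\varepsilon$ proves the other half of (A1).

Both fronts therefore exist, and they are smooth by (4). Differentiating (4) gives $\Phi'=L\Phi'$, where $L$ is the operator (6) built from $\Phi$. If $\Phi'(\theta_0)=0$, positivity of the kernel forces $\Phi'=0$ on $(-\infty,\theta_0+v]$, and hence also on $(-\infty,\theta_0]$. In particular, $\Phi'\ne0$ where $\Phi=m$. At that point (4) shows that $\Phi(\theta+v)-m$ has the sign of $\Phi'$, so $v>0$. A zero of $\Phi'$ would now propagate to $\theta_0+nv$ for every $n$ and make $\Phi$ constant. This proves Lemma 1(a).

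## Appendix B: Steps and Drifts

**Slow steps.** On a compact interval where $H(z,z,\gamma)$ has a strict sign, linear interpolation with sufficiently small slope satisfies (5), or its reverse, with a positive margin. This proves Lemma 2(a). It also proves Lemma 2(c) for $\gamma>\hat\gamma$, since then $H(z,z,\gamma)<0$ on $(0,1]$.

**Steps from fronts.** Let $\Phi$ be a front at level $\gamma$ with drift $v_0$, and set
$$\Delta=H(\Phi,\Phi(\cdot+v),\tilde\gamma)-\Phi'.$$
Then $\Delta>0$ everywhere in each of the following cases:

1. $\tilde\gamma=\gamma$, the front rises, and $v>v_0$;
2. $\tilde\gamma=\gamma$, the front falls, and $v<v_0$;
3. $v=v_0$, and $\tilde\gamma$ is slightly below $\gamma$.

Subtracting $\delta$ from the first two arguments changes $H$ by $-\delta(H_x+H_u)+O(\delta^2)$. Outside a bounded interval that does not depend on $\delta$, the sum $H_x+H_u$ is below a negative constant. Inside that interval, $\Delta$ is above a positive constant. So for all small $\delta>0$,
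$$\inf_\theta\big[H(\Phi-\delta,\Phi(\cdot+v)-\delta,\tilde\gamma)-\Phi'\big]>0. \tag{B1}$$

This margin survives small changes of $a,b,\tilde\gamma,v$. It also survives replacing $\Phi$ by a uniformly $C^1$-close function $\tilde\Phi$ with values in $[0,M]$ that equals its limits outside a bounded interval. Now $g$ increases near $0$ because $b>0$, and $H(0,u,\tilde\gamma)\ge0$ for $u\ge0$. Hence $\max\{\tilde\Phi-\delta,0\}$ satisfies (5). In cases 1 and 2, one $\delta$ serves a whole interval $\mathcal V$, because the endpoint nearest to $v_0$ is the worst case in (B1).

If the inequality on $v$ is reversed in case 1 or 2, the same reasoning makes $\tilde\Phi+\delta$ an upper step. Concatenating these steps with slow steps proves Lemma 2(b) and (c).

**Comparison of drifts.** Suppose that a Lipschitz $w\ge0$ satisfies $w'\le H(w,w(\cdot+v),\gamma)$ and $0<\sup w<M$. Then
$$v_r\le v\ \text{ if $w$ vanishes on a left half-line},\qquad v_f\ge v\ \text{ if $w$ vanishes on a right half-line}. \tag{B2}$$
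To see this, translate the relevant front so that $\Phi\ge w$. By (A3), $\Phi(\theta+n(v-v_0))\ge w(\theta)$ for all $n$. If (B2) failed, the left side would tend to $0$.

Similarly, a positive upper step between a value below $M$ and a value above $M$ lies above a translate of the front with the same orientation. This gives $v_r\ge v$ for a rising step and $v_f\le v$ for a falling one.

Apply these comparisons to the steps built from a given front, with $v$ on either side of $v_0$ and arbitrarily close to it. They show that the drift is unique. They also show that it is continuous in $(a,b,\gamma)$, since the steps remain valid for nearby parameters.

In case 3 the margin allows $v$ to move slightly either way. So (B2) gives $v_r(\tilde\gamma)<v_r(\gamma)$ and $v_f(\tilde\gamma)>v_f(\gamma)$ for all $\tilde\gamma$ slightly below $\gamma$. Together with continuity, this proves strict monotonicity and completes Lemma 1(b).

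## Appendix C: Widening Pulses

To prove Lemma 1(c), take $b=\gamma=b_0$. It suffices to find $v>0$ and a non-zero, compactly supported Lipschitz function $w\ge0$ with two properties: $\sup w<M$ for the nearby parameters, and $H(w,w(\cdot+v),\gamma)-w'$ has a positive lower bound on the support of $w$. That bound persists for nearby $b,\gamma$ and for two drifts $v_1<v<v_2$. Off the support, (5) is automatic. Then (B2) gives $v_r\le v_1<v_2\le v_f$.

If $b_0>0$, take $v=1/b_0$ and $w=B\varepsilon^2z_\varepsilon$, with $z_\varepsilon$ from (A2). On the support,
$$H(w,w(\cdot+v),b_0)-w'\ \ge\ B\varepsilon^4\Big[\frac{1}{2b_0}\Big(\frac12-z_\varepsilon\Big)+B(a-2b_0)z_\varepsilon^2\Big]-O(\varepsilon^5).$$
For $B>1/[4b_0(a-2b_0)]$, the bracket is a quadratic in $z_\varepsilon$ with positive minimum. A small $\varepsilon$ then gives both the lower bound and $\sup w<\hat x$.

If $b_0=0$, rescale so that $a=1$, and take $v=10$. Let $w$ rise linearly from $0$ to $\frac12$ on $[0,10]$ and fall linearly to $0$ on $[10,50]$. On the first interval $w(\theta+10)\ge\frac38$, so $H\ge\frac9{128}>\frac1{20}=w'$. On the second, $H\ge0>-\frac1{80}=w'$. Finally $M\to1$ as $b,\gamma\to0$, so $\sup w<M$. This completes the proof of Lemma 1. ∎
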